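# A first-exit proof of strong convergence for a general iterative algorithm with infinitely many nonexpansive operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the strong convergence theorem of Zhang and He for countably many nonexpansive operators with a common fixed point in a real Hilbert space. We keep their conditions on the operators and constants. As in their theorem, the step sizes tend to zero, have divergent sum and have bounded variation. The proof restarts the algorithm at the expected limit at a late time and shows that the restarted orbit cannot leave a small ball. It needs no convergence lemma for recursive inequalities, and no preliminary proof that the iterates are bounded or asymptotically regular. The lemma behind it also gives the convergence of the implicit algorithm at once. An application to the split common fixed point problem is included.

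**Keywords:** infinite family of nonexpansive operators; strong convergence; variational inequality; first exit; split common fixed point problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $\operatorname{Fix}(T)$ is the fixed point set of an operator $T$. For a nonexpansive $T$ and a point $u$, Halpern [1] studied the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.1}$$

In 1992, Wittmann [2] showed that it converges strongly if $\operatorname{Fix}(T)\neq\emptyset$ and the numbers $\alpha_n\in(0,1]$ satisfy

$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.2}$$

Moudafi [3] and Xu [4] replaced $u$ by $fx_n$, where $f$ is a contraction. Yamada [5] instead followed $T$ by a step along a $k$-Lipschitzian and $\eta$-strongly monotone operator $F$. Building on work of Marino and Xu [6], Tian [7] merged the two methods into

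$$x_{n+1}=\alpha_n\gamma fx_n+(I-\mu\alpha_nF)Tx_n. \tag{1.3}$$

In 2013, Zhang and He [8] passed to nonexpansive operators $T_1,T_2,\dots$ with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Their algorithm is

$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ix_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n,\end{cases} \tag{1.4}$$

where $V$ is $L$-Lipschitzian, $1=\beta_0>\beta_1>\cdots>0$, and

$$0<\mu<\frac{2\eta}{k^2},\qquad 0<\gamma<\frac{\tau}{L},\qquad \tau=\mu\Bigl(\eta-\frac12\mu k^2\Bigr). \tag{1.5}$$

Their main result [8, Theorem 3.3] says that, under (1.2), $\{x_n\}$ converges strongly to the unique $\tilde x\in\Omega$ such that

$$\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0,\qquad\forall z\in\Omega. \tag{1.6}$$

An implicit version [8, Theorem 3.2] is proved there by a separate argument.

The proof for (1.4) follows the standard plan, which is also the textbook plan for (1.1) [9, Theorem 30.1]. One bounds the iterates, derives $x_{n+1}-x_n\to0$ from a recursive inequality

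$$a_{n+1}\le(1-t_n)a_n+e_n, \tag{1.7}$$

locates the weak cluster points, and solves a second inequality of type (1.7) for $\|x_n-\tilde x\|^2$. The shortest derivation from earlier work that we know uses the Halpern-type theorem of Aoyama, Kimura, Takahashi and Toyoda [10], in the form stated in [11, Theorem 2.5]. One verifies its hypotheses and transfers its conclusion by the comparison argument of Suzuki [12], as Aoyama and Kimura [11] do for Yamada's method. This leaves the standard plan inside the quoted theorem and adds a further inequality of type (1.7).

In this paper, we prove both theorems of Zhang and He by a more direct argument, based on two observations.

1. At late times, a short step that does not decrease the distance to $\tilde x$ can occur only near $\tilde x$.
2. If the algorithm is restarted at $\tilde x$ at a late time, then its steps remain short until it has left a given ball around $\tilde x$.

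The step that leaves the ball would contradict the first observation, so the restarted orbit stays inside. Every other orbit approaches it, because the iteration maps are contractions. No inequality of type (1.7) with an error term has to be solved, and the only estimate made on $\{x_n\}$ is this last comparison. The implicit theorem is the case of the first observation in which the steps have length zero.

Several ingredients are borrowed. Examining the steps at which the distance to the solution does not decrease is Maingé's idea [13]; see [14] for a recent use with countable families. In such applications the operators force those steps to be short. Here they need not, since the convex combinations in (1.4) may tend to $-I$, and the restart supplies the shortness instead. Comparison with an orbit restarted at a late time is familiar from the theory of inexact orbits; see, *e.g.*, [15]. The comparison of consecutive steps is as in [2], and the estimates (3.3) and (3.6) below are taken from [8] and proved again. Our contribution is the restart at $\tilde x$ together with the first-exit argument, which we have not found in the literature.

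## 2 Preliminaries

We assume $H\ne\{0\}$, and use $\to$ and $\rightharpoonup$ for strong and weak convergence. An operator $T$ is *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$. An operator $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

Only three textbook facts are used without proof (see [9]):

- the Banach contraction principle;
- every bounded sequence in $H$ has a weakly convergent subsequence;
- the projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,z-y\rangle\le0$ for all $z\in C$.

The next two lemmas are classical. The first contains Browder's demiclosedness principle, and the second is due to Yamada [5].

**Lemma 2.1** *Let $T:H\to H$ be nonexpansive and $R=I-T$. Then*

$$\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle,\qquad\forall x,y\in H. \tag{2.1}$$

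*Moreover, $\operatorname{Fix}(T)$ is closed and convex, and $w_j\rightharpoonup z$, $Rw_j\to0$ imply $Rz=0$.*

*Proof* Expanding $\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2$ gives (2.1). Thus $p\in\operatorname{Fix}(T)$ if and only if $\|Rx\|^2\le2\langle Rx,x-p\rangle$ for all $x$ (for the converse, take $x=p$). Each of these conditions defines a closed convex set of points $p$. Finally, (2.1) with $x=w_j$ and $y=z$ gives $\|Rz\|^2\le0$ in the limit. □

**Lemma 2.2** *Let $F:H\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone with $k,\eta>0$, and let $\mu,\tau$ be as in (1.5). Then $0<\tau\le\frac12$, and $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for $0<t\le1$.*

*Proof* Since $\eta\le k$, we have $0<\tau\le\mu k-\frac12\mu^2k^2\le\frac12$. Expanding the square gives

$$\|(I-t\mu F)x-(I-t\mu F)y\|^2\le(1-2t\mu\eta+t^2\mu^2k^2)\|x-y\|^2,$$

and the coefficient is at most $1-2t\tau\le(1-t\tau)^2$. □

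## 3 Main results

The following assumptions hold throughout this section.

**(A1)** The operators $T_i:H\to H$, $i\ge1$, are nonexpansive, and $\Omega=\bigcap_{i}\operatorname{Fix}(T_i)\neq\emptyset$.

**(A2)** $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, $V:H\to H$ is $L$-Lipschitzian, $k,\eta,L>0$, and (1.5) holds.

**(A3)** $1=\beta_0\ge\beta_1\ge\cdots\ge0$, and $\beta_{i-1}>\beta_i$ whenever $T_i\ne I$.

**(A4)** $\alpha_n\in(0,1]$ and $\alpha_n\to0$.

The strictly decreasing sequences of [8] satisfy (A3). The further hypothesis $\sum|\beta_{n+1}-\beta_n|<\infty$ of [8] holds automatically.

Put $\lambda_i=\beta_{i-1}-\beta_i$, $R_i=I-T_i$ and $\delta=\tau-\gamma L\in(0,\frac12)$. Define

$$S_n=\beta_nI+\sum_{i=1}^n\lambda_iT_i=I-\sum_{i=1}^n\lambda_iR_i, \tag{3.1}$$

$$G_n=\alpha_n\gamma V+(I-\mu\alpha_nF)S_n=S_n+\alpha_nD_n,\qquad D_n=\gamma V-\mu FS_n. \tag{3.2}$$

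Then (1.4) reads $x_{n+1}=G_nx_n$. As a convex combination of $I,T_1,\dots,T_n$, the operator $S_n$ is nonexpansive and fixes every point of $\Omega$.

**Lemma 3.1** *For all $x,y\in H$,*

$$\|G_nx-G_ny\|\le(1-\delta\alpha_n)\|x-y\|. \tag{3.3}$$

*The variational inequality (1.6) has a unique solution $\tilde x\in\Omega$, characterized by $\tilde x=P_\Omega(I-\mu F+\gamma V)\tilde x$.*

*Proof* By Lemma 2.2, $G_n$ is Lipschitzian with constant $\alpha_n\gamma L+1-\alpha_n\tau=1-\delta\alpha_n$. Likewise, $I-\mu F+\gamma V$ is $(1-\delta)$-Lipschitzian. The set $\Omega$ is closed and convex by Lemma 2.1, so $P_\Omega(I-\mu F+\gamma V)$ is a contraction and has exactly one fixed point. By the characterization of $P_\Omega$, its fixed points are the solutions of (1.6). □

Write $b=(\mu F-\gamma V)\tilde x$. Since $D_n\tilde x=-b$ and $D_n$ is $(\gamma L+\mu k)$-Lipschitzian,

$$G_n\tilde x=\tilde x-\alpha_nb,\qquad \|D_nx\|\le\|b\|+(\gamma L+\mu k)\|x-\tilde x\|. \tag{3.4}$$

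The next lemma is the first observation of the introduction.

**Lemma 3.2** *Let $n_j\to\infty$, $w_j\in H$ and $v_j=G_{n_j}w_j$. If $v_j-w_j\to0$ and $\|w_j-\tilde x\|\le\|v_j-\tilde x\|$ for all $j$, then $v_j\to\tilde x$.*

*Proof* By (3.4), (3.3) and the assumed inequality,

$$\begin{aligned}\|v_j-\tilde x\|^2&=\langle G_{n_j}w_j-G_{n_j}\tilde x,v_j-\tilde x\rangle+\alpha_{n_j}\langle b,\tilde x-v_j\rangle\\&\le(1-\delta\alpha_{n_j})\|v_j-\tilde x\|^2+\alpha_{n_j}\langle b,\tilde x-v_j\rangle.\end{aligned}$$

Rearranging and dividing by $\alpha_{n_j}$ gives

$$\delta\|v_j-\tilde x\|^2\le\langle b,\tilde x-v_j\rangle. \tag{3.5}$$

In particular, $\{v_j\}$ and $\{w_j\}$ are bounded. Hence, by (3.2) and (3.4),

$$w_j-S_{n_j}w_j=w_j-v_j+\alpha_{n_j}D_{n_j}w_j\to0.$$

Fix $i$. For $n_j\ge i$, inequality (2.1) with $y=\tilde x$ and (3.1) give

$$\lambda_i\|R_iw_j\|^2\le\sum_{l=1}^{n_j}\lambda_l\|R_lw_j\|^2\le2\langle w_j-S_{n_j}w_j,w_j-\tilde x\rangle\to0. \tag{3.6}$$

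By (A3), $R_iw_j\to0$ for every $i$. So, by Lemma 2.1, every weak cluster point $z$ of $\{w_j\}$, or equivalently of $\{v_j\}$, lies in $\Omega$. By (1.6), it satisfies $\langle b,\tilde x-z\rangle\le0$. As $\{v_j\}$ is bounded, it follows that $\limsup_j\langle b,\tilde x-v_j\rangle\le0$, and (3.5) yields $v_j\to\tilde x$. □

We now obtain Theorems 3.2 and 3.3 of [8], in that order.

**Theorem 3.3** *Assume (A1)–(A4). For each $n$, the equation*

$$x_n=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)S_nx_n$$

*has a unique solution $x_n$, and $\{x_n\}$ converges strongly to the unique solution $\tilde x\in\Omega$ of (1.6).*

*Proof* By (3.3), $G_n$ has a unique fixed point $x_n$. Apply Lemma 3.2 with $n_j=j$ and $w_j=v_j=x_j$. □

**Theorem 3.4** *Assume (A1)–(A4), $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$. For every $x_1\in H$, the sequence $\{x_n\}$ generated by (1.4) converges strongly to the unique solution $\tilde x\in\Omega$ of (1.6). This point is characterized by $\tilde x=P_\Omega(I-\mu F+\gamma V)\tilde x$.*

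*Proof* Fix $\varepsilon>0$ and let $B=\{x:\|x-\tilde x\|\le\varepsilon\}$. For $N\ge1$, define the orbit restarted at time $N$ by

$$u^N_N=\tilde x,\qquad u^N_{n+1}=G_nu^N_n\quad(n\ge N).$$

Step 1: The operators $G_n$ have summable differences on $B$.

By (3.2),

$$G_{n+1}x-G_nx=(I-\mu\alpha_{n+1}F)S_{n+1}x-(I-\mu\alpha_{n+1}F)S_nx+(\alpha_{n+1}-\alpha_n)D_nx.$$

For $x\in B$, we have $\|S_{n+1}x-S_nx\|=\lambda_{n+1}\|R_{n+1}x\|\le2\varepsilon\lambda_{n+1}$. Lemma 2.2 and (3.4) therefore give

$$\|G_{n+1}x-G_nx\|\le c_n:=2\varepsilon\lambda_{n+1}+\bigl(\|b\|+(\gamma L+\mu k)\varepsilon\bigr)|\alpha_{n+1}-\alpha_n|.$$

Since $\sum\lambda_n\le1$, we have $\sum c_n<\infty$.

Step 2: Some restarted orbit stays in $B$.

Suppose not. For each $N$, let $m=m(N)\ge N$ be the first index with $u^N_{m+1}\notin B$, and write $u_n$ for $u_n^N$. For $N\le n<m$ we have $u_n\in B$, so

$$\|u_{n+2}-u_{n+1}\|\le\|G_{n+1}u_{n+1}-G_{n+1}u_n\|+\|G_{n+1}u_n-G_nu_n\|\le\|u_{n+1}-u_n\|+c_n.$$

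By (3.4), the first step has length $\alpha_N\|b\|$. Hence the exit step, from $w_N=u^N_m$ to $v_N=u^N_{m+1}=G_mw_N$, satisfies

$$\|v_N-w_N\|\le\alpha_N\|b\|+\sum_{n\ge N}c_n,\qquad \|w_N-\tilde x\|\le\varepsilon<\|v_N-\tilde x\|.$$

As $N\to\infty$, the first bound tends to $0$ and $m(N)\to\infty$. Lemma 3.2 gives $v_N\to\tilde x$, contradicting $\|v_N-\tilde x\|>\varepsilon$.

Step 3: $x_n\to\tilde x$.

Take $N$ as in Step 2. By (3.3), for $n>N$,

$$\|x_n-\tilde x\|\le\varepsilon+\|x_n-u^N_n\|\le\varepsilon+\|x_N-\tilde x\|\prod_{l=N}^{n-1}(1-\delta\alpha_l).$$

The product tends to $0$ because $\sum\alpha_l=\infty$. Thus $\limsup_n\|x_n-\tilde x\|\le\varepsilon$, and $\varepsilon$ was arbitrary. □

**Corollary 3.5** *Let $T:H\to H$ be nonexpansive with $\Omega=\operatorname{Fix}(T)\ne\emptyset$. Assume (A2), and let $\alpha_n\in(0,1]$ satisfy (1.2). For every $x_1\in H$, the sequence defined by*

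$$x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Tx_n$$

*converges strongly to the unique solution $\tilde x\in\Omega$ of (1.6).*

*Proof* In Theorem 3.4, take $T_1=T$, $T_i=I$ for $i\ge2$, and $\beta_n=0$ for $n\ge1$. □

## 4 Application in the split common fixed point problem

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U_i:H_1\to H_1$ and $T_i:H_2\to H_2$ be nonexpansive for $i\ge1$. The split common fixed point problem of Censor and Segal [16], in the countable form treated in [8], asks for a point of

$$\Gamma=\{x\in H_1: U_ix=x\text{ and }T_iAx=Ax\text{ for all }i\ge1\}.$$

**Theorem 4.1** *Suppose that $\Gamma\ne\emptyset$, $\sigma>0$ and $\sigma\|A\|^2<1$. Assume (A2) on $H_1$, let $1=\beta_0>\beta_1>\cdots>0$, and let $\alpha_n\in(0,1]$ satisfy (1.2). For every $x_1\in H_1$, the sequence defined by*

$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)U_i\bigl(I-\sigma A^*(I-T_i)A\bigr)x_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n\end{cases}$$

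*converges strongly to the unique $\tilde x\in\Gamma$ satisfying $\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0$ for all $z\in\Gamma$.*

*Proof* Put $Q_i=I-\sigma A^*(I-T_i)A$. For $x,y\in H_1$, let $d=(I-T_i)Ax-(I-T_i)Ay$. By (2.1),

$$\begin{aligned}\|Q_ix-Q_iy\|^2&=\|x-y\|^2-2\sigma\langle d,Ax-Ay\rangle+\sigma^2\|A^*d\|^2\\&\le\|x-y\|^2-\sigma(1-\sigma\|A\|^2)\|d\|^2.\end{aligned}\tag{4.1}$$

Thus $U_iQ_i$ is nonexpansive, and it fixes every point of $\Gamma$.

Conversely, suppose $U_iQ_ix=x$, and take $y\in\Gamma$. Then $\|x-y\|\le\|Q_ix-Q_iy\|$, so (4.1) forces $d=0$. This means $T_iAx=Ax$, whence $Q_ix=x$ and $U_ix=x$. Therefore $\bigcap_i\operatorname{Fix}(U_iQ_i)=\Gamma$, and Theorem 3.4 applies to the family $\{U_iQ_i\}$. □

The choice $\sigma=\gamma$ gives [8, Theorem 4.1] when $\gamma\|A\|^2<1$. The discussion preceding that theorem also allows equality, but this case must be excluded. Indeed, on $\mathbb R$ take $A=F=I$, $U_i=T_i=-I$, $V\equiv1$, $k=\eta=\mu=\gamma=\sigma=1$, $L=\frac14$ and $x_1=1$. Then $x_n=1$ for all $n$, whereas $\Gamma=\{0\}$.
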